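\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Pk}{\mathcal{P}}

\title{A Nearly Tight ETH Lower Bound for the Traveling Tournament Problem with Fixed Trip Bound $k\geq 3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Traveling Tournament Problem (TTP-$k$) asks for a double round-robin schedule of $n$ teams with minimum total travel, in which home stands and away trips last at most $k$ days. Each team on its own faces a routing problem that can be solved in $2^{O(n)}$ time, whereas dynamic programming for the whole tournament takes $2^{O(n^2)}$ time. We show that, under the Exponential Time Hypothesis (ETH), the quadratic exponent is essentially necessary, even for approximation. For any fixed $k\geq3$ and $\varepsilon\in(0,1]$, no algorithm with running time $2^{O(n^{2-\varepsilon})}$ approximates metric TTP-$k$ within $1+n^{-\varepsilon}$. This holds even if all distances are integers bounded by a function of $k$ and an optimal route for every team is given.
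\end{abstract}

\section{Introduction}
The traveling tournament problem (TTP-$k$) of Easton, Nemhauser and Trick~\cite{ENT} is the standard benchmark for travel minimization in sports timetabling. An even number $n$ of teams play on $2(n-1)$ days. Every team plays once a day and visits every other team exactly once. The input is a metric $w$ on the home venues, and the goal is to minimize the total distance traveled under the following rules.

\medskip\noindent\textbf{Traveling Tournament Problem (TTP-$k$)}
\begin{itemize}
\item \emph{No-repeat}: The two games of a pair of teams are not on adjacent days.
\item \emph{Direct-traveling}: A team starts and finishes at home, and moves straight from each of its venues to the next.
\item \emph{At-most-$k$}: No run of home games or of away games is longer than $k$.
\end{itemize}

We first recall what is known about complexity; see~\cite{survey} for a survey. NP-hardness was proved for $k=3$ by Thielen and Westphal~\cite{TW11}, for fixed $k>3$ by Chatterjee~\cite{Cha}, and for $k=n-1$ by Bhattacharyya~\cite{Bha}. Bendayan \emph{et al.}~\cite{BCC} proved APX-hardness for $k=n-1$. Our starting point is the theorem of Zhao and Xiao~\cite{ZX} that TTP-$k$ is APX-hard for every fixed $k\geq3$. They reduce from the $k$-tour cover problem ($k$-TC), which is the problem of routing one team while ignoring the schedules of the others.

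Thus TTP-$k$ inherits the hardness of vehicle routing. In practice it is far harder. Routing instances with hundreds of customers are solved routinely, while the largest real-distance TTP instance solved to optimality has ten teams~\cite{survey}. The known worst-case bounds differ in the same way. Dynamic programming over sets of teams solves $k$-TC in $2^{O(n)}$ time, but for TTP-$k$ it has to run over sets of \emph{games} and takes $2^{n^2+O(n\log n)}$ time.\footnote{A state consists of the set of games played, the games of the latest day, and the length of each team's current run. There are at most $2^{n(n-1)}(2kn)^n$ states, each with at most $(2n)^n$ successors. We suppress factors polynomial in the bit length of the distances.} A reduction from the routing problem of one team cannot explain this difference. To our knowledge, no earlier result excludes even a $2^{O(n)}$-time algorithm for TTP-$k$.

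We prove that, under ETH and for any fixed $k\geq3$, TTP-$k$ requires $2^{n^{2-o(1)}}$ time. Moreover, time $2^{O(n^{2-\varepsilon})}$ does not suffice even for the ratio $1+n^{-\varepsilon}$. All $n$ routing problems can be solved within that time, so this hardness comes from coordinating the teams. Table~\ref{tab} summarizes the situation.

\begin{table}[ht]
\centering
\begin{tabular}{c|c|c|c}
\hline
Ratio $1+n^{-\varepsilon}$ & TTP-2 & $k$-TC & TTP-$k$, $3\leq k=O(1)$\\
\hline
Achievable in time & polynomial~\cite{ZX2} & $2^{O(n)}$ & $2^{n^2+O(n\log n)}$\\
\hline
Excluded under ETH & -- & -- & $2^{O(n^{2-\varepsilon})}$ \textbf{[This Paper]}\\
\hline
\end{tabular}
\caption{The time needed for the ratio $1+n^{-\varepsilon}$, where $0<\varepsilon<1$ is fixed.}
\label{tab}
\end{table}

Larger ratios are achievable in polynomial time, for example $139/87+\varepsilon$ for $k=3$~\cite{ZXX} and $5$ for all $k$~\cite{ZX5}. Outside sports scheduling, the closest result we know is the $2^{\Omega(n^2)}$ lower bound for list edge coloring by Kowalik and Soca{\l}a~\cite{KS}. In scheduling terms, their input lists the permitted days of every game, whereas a TTP instance says nothing about days.

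Several of our ingredients are borrowed. The variable gadget comes from the standard reduction to 3-dimensional matching~\cite{GJ}, and it is expressed through paths in the manner of~\cite{KH,MT}. The induced matchings follow the convexity idea of Behrend~\cite{Beh} and Ruzsa and Szemer\'edi~\cite{RS}; see also~\cite{AMS}. The staggered pattern of games is due to Hoshino and Kawarabayashi~\cite{HK} and is also used in~\cite{ZX}.

\section{Preliminary}
Throughout, $k\geq3$ is fixed. A \emph{trip} is a maximal run of away games of one team, written as the sequence of its hosts. The first and last hosts are its \emph{ends}. A \emph{stand} is a maximal run of home games. A run is \emph{short} if it has fewer than $k$ games. Hidden constants may depend on $k$ and on the constant $d$ introduced below.

\subsection{ETH and Known Tools}
ETH implies that no deterministic algorithm decides 3-SAT with $m$ clauses in $2^{o(m)}$ time~\cite{IPZ}. We use the following two results.

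\begin{lemma}[\cite{BS,Din,PY}]\label{pcp}
There are constants $\gamma,\Delta>0$ and a polynomial-time algorithm that maps a 3-CNF formula with $m$ clauses to a 3-CNF formula $\Phi$ with $|\Phi|\leq m(\log m)^{O(1)}$ clauses, in which each variable occurs at most $\Delta$ times. If the input is satisfiable, so is $\Phi$. Otherwise, every assignment falsifies at least $\gamma|\Phi|$ clauses.
\end{lemma}

\begin{lemma}[\cite{Ben,Wak}]\label{benes}
For every $P$ there is a directed acyclic graph of bounded degree, with $O(P\log P)$ vertices, $P$ designated sources and $P$ designated sinks, in which every partial matching of these sources to these sinks is realized by vertex-disjoint paths. The graph and the paths can be found in polynomial time.
\end{lemma}

We also use K\H{o}nig's theorem that a bipartite multigraph of maximum degree $D$ splits into $D$ matchings. By Hall's theorem, a bipartite graph with $\mu$ vertices on each side and minimum degree at least $\mu/2$ has a perfect matching.

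\subsection{The Framework of the Reduction}

\begin{theorem}\label{main}
Fix $k\geq3$ and $\varepsilon\in(0,1]$. Under ETH, no deterministic algorithm with running time $2^{O(n^{2-\varepsilon})}$ approximates metric TTP-$k$ within $1+n^{-\varepsilon}$. This holds even if all distances are integers of size at most $8k^4(k+1)$ and an optimal $k$-TC solution is given for every team.
\end{theorem}

The theorem follows from the next lemma, whose proof takes up the rest of the paper.

\begin{lemma}\label{red}
Fix an integer $d\geq60$. Let $\Phi$ be as in Lemma~\ref{pcp}, let $q$ be the least prime with $|\Phi|\leq q^{2d}/4$, and put $P=q^d$. If $q$ is sufficiently large, we can compute in polynomial time a number $\LB$ and a metric instance $J$ of TTP-$k$, with $n=\Theta(Pq^{118})$ teams and integer distances at most $8k^4(k+1)$, that have two properties.
\begin{enumerate}
\item If $\Phi$ is satisfiable, then $\OPT(J)\leq\LB+O(P^2q^{91})$.
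\item If every assignment falsifies at least $\gamma|\Phi|$ clauses, then $\OPT(J)\geq\LB+\Omega(P^2q^{101})$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{main}]
Take $d\geq240/\varepsilon$. By Bertrand's postulate, $|\Phi|=\Theta(P^2)$, so formulas with small $q$ can be decided directly. We have $n^{2-\varepsilon}=O(P^2/q^4)$. Every schedule has weight $O(n^2)$, so a $(1+n^{-\varepsilon})$-approximation has additive error $O(P^2)$ and distinguishes the two cases. Since $n^{2-\varepsilon}=O(|\Phi|^{1-2/d})=o(m)$, it would decide 3-SAT in $2^{o(m)}$ time. Computing the optimal $k$-TC solutions adds only $2^{O(n)}$ time.
\end{proof}

The idea of the reduction is as follows. We split $\Phi$ into $2P$ pieces of size about $P$, and give each piece to a team whose route encodes an assignment for it. The assignments must agree on $\Theta(P^2)$ shared bits, and the timetable checks this. A team announces the value of two shared bits by traveling along one particular edge. Every host needs a visitor on each of its home days, and this forces the matching announcement to be made within a constant number of days.

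The main difficulty is that a schedule need not split into synchronized rounds, since trips can be reversed and interleaved. We can only show that few different states of the gadgets are present around any one day. The colors in Section~\ref{line}, together with many copies of $\Phi$, make this weaker information sufficient.

\section{The Line Satisfiability Problem}\label{line}
Let $I=\F_q^d$. A \emph{point} is a pair $(i,j)\in I^2$. A \emph{line} $\ell=(a,s)$ has a slope $a\in\{1,2,3\}$ and an offset $s\in I$. It consists of the points $(i,\ell(i))$, where $\ell(i)=ai+s$. Lines of slope $1$ or $2$ are \emph{rows}, and lines of slope $3$ are \emph{columns}. Each point lies on one line of each slope, and two lines of different slopes share exactly one point.

\begin{definition}[Line-SAT]
An instance consists of a set $W$ of Boolean variables, a set $\C$ of clauses on $W$ with at most three literals each, and a subset $\C_\ell\subseteq\C$ for each row $\ell$. For each $i\in I$, two designated variables of $W$ form the \emph{label} $\lambda_i\in\{0,1\}^2$. A solution gives each row $\ell$ an assignment $\sigma_\ell$ of $W$. A \emph{violation} is either a clause of some $\C_\ell$ falsified by $\sigma_\ell$, or a point $(i,j)$ whose two rows give different values to $\lambda_i$.
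\end{definition}

\begin{lemma}\label{linesat}
From $\Phi$ we can compute in polynomial time a Line-SAT instance with $|W|+|\C|=O(P\log P)$, in which each variable lies in $O(1)$ clauses of $\C$. If $\Phi$ is satisfiable, there is a solution without violations. If every assignment falsifies at least $\gamma|\Phi|$ clauses of $\Phi$, every solution has $\Omega(P^2)$ violations.
\end{lemma}
\begin{proof}
Besides the labels, $W$ has $P$ \emph{position} variables, from which we form $\lfloor P/3\rfloor$ disjoint triples. Put all clauses on each triple into $\C$. Add three networks from Lemma~\ref{benes}: one from the positions to the first label bits, one from the first bits to the second bits, and one from the second bits to the positions. Their vertices are variables of $W$. Each arc contributes to $\C$ two clauses that express the equality of its endpoints.

Distribute the clauses of $\Phi$ among the rows of slope $1$, using one triple for each clause, and include them in the corresponding sets $\C_\ell$. For each variable of $\Phi$, chain its occurrences by directed equalities. Each row is the origin of at most $P$ equalities and the target of at most $P$. By K\H{o}nig's theorem, we can assign to each equality a \emph{relay} row of slope $2$, so that equalities with a common origin row, or a common target row, have different relays.

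Route each equality in three steps. In its origin row, go from its position to the first bit at the point shared with the relay. In the relay, go from that bit to the second bit at the point shared with the target row. In the target row, go from that bit to the target position. In each row and network the requests form a partial matching, so the paths can be chosen disjoint. Add their arc clauses to $\C_\ell$.

A satisfying assignment of $\Phi$, copied along the paths and extended by zeros, gives no violation. Conversely, given a solution, assign to each variable of $\Phi$ the value of its first occurrence. Each violation affects one clause of $\Phi$ or at most two equalities. It therefore accounts for at most $2\Delta$ falsified clauses.
\end{proof}

Let $G=\F_q^{60}$. For a vector $u$ over $\F_q$, put $f_z(u)=\sum_\nu u_\nu z^{\nu-1}$. For a point $(i,j)$ and $g\in G$, define the \emph{color}
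\[
\chi(i,j,g)=\Big(z,\ f_z(i),\ f_z(j),\ f_z(g),\ \|i\|^2,\ \langle i,j\rangle,\ \big(\lfloor (j_\nu-ai_\nu)/q\rfloor\big)_{a\leq3,\,\nu\leq d}\Big),\qquad z=i_d.
\]
The last three entries are computed over the integers, with coordinates in $\{0,\dots,q-1\}$. There are $O(q^8)$ colors.

\begin{lemma}\label{color}
\begin{enumerate}
\item[(a)] If $(i,j)$ and $(i',j')$ lie on one line and $\chi(i,j,g)=\chi(i',j',g)=\chi(i,j',g)$, then $(i,j)=(i',j')$.
\item[(b)] If $(\ell,g)\neq(\ell',g')$, then at most $dP/q$ indices $i$ satisfy $\chi(i,\ell(i),g)=\chi(i',\ell'(i'),g')$ for some $i'$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $a$ be the slope. The integer vectors $j-ai$ and $j'-ai'$ have the same remainders and quotients on division by $q$. Hence $j'-j=a(i'-i)$. From $\langle i,j'-j\rangle=0$ we get $\langle i,i'\rangle=\|i\|^2=\|i'\|^2$, so $i=i'$.

(b) Let $\ell=(a,s)$ and $\ell'=(a',s')$. Equality of the colors gives
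\[
(a-a')f_z(i)+f_z(s-s')=0\quad\text{and}\quad f_z(g-g')=0,\qquad\text{where }z=i_d.
\]
If $a\neq a'$, the first equation determines $i_1$ from the other coordinates. Otherwise, $i_d$ is a root of a fixed nonzero polynomial of degree less than $d$.
\end{proof}

\section{The Construction of the Instance}
We use many copies of the Line-SAT instance. Let $H=\{g\in G: g_{60}\in\{0,\dots,2k-1\}\}$. A \emph{copy} is a pair $(g,g')\in H^2$, and its \emph{part} is the integer $(g_{60}+g'_{60})\bmod 2k$. A \emph{key} $K=(\ell,g,g')$ consists of a line $\ell=(a,s)$ and a copy. Its \emph{digits} are $a$ and the coordinates of $s$, $g$ and $g'$. The number of keys is
\[
N=3P|H|^2=\Theta(Pq^{118}).
\]
We build a constraint system, then a graph, and finally the distances.

\subsection{The constraint system}
A \emph{site} is a pair $(i,u)\in I\times G$. There are $Q=Pq^{60}$ sites, and $Q$ is odd. Number them by $\mathbb Z_Q$, and make site $\nu$ a \emph{neighbor} of sites $2\nu$ and $2\nu+1$. The system $\Pi$ has the following variables and constraints.

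\textbf{Registers.} Each site has one variable for each digit of a key. The slope register has domain $\{0,1,2,3\}$, and the others have domain $\F_q$. Corresponding registers of neighbors must be equal.

\textbf{Clauses.} For each $u\in G$ there is a copy $W_u$ of $W$, and a Boolean \emph{guard} for each clause of $\C$. If a guard is true, its clause must hold on $W_u$.

\textbf{Programs.} A \emph{program} is a sequence of state variables. The first has only one value. Each later state is constrained to be a given function of the previous state and one input variable. The last state is the \emph{result}. Site $(i,u)$ has three programs, whose inputs are its own registers.
\begin{itemize}
\item The \emph{hash} program reads $g'_1,\dots,g'_{60}$ and accumulates the sum $f_{i_d}(g')$.
\item The \emph{sending} program reads $g_1,\dots,g_{60}$, then $a$, then $s$, and finally the result of the hash program. It enters an absorbing state $\bot$ as soon as it finds $g\neq u$ or $a=0$. Otherwise its result is $(a,\chi(i,\ell(i),g'))$.
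\item The \emph{receiving} program reads $g'_1,\dots,g'_{60}$, then $a$, then $s_d,\dots,s_1$. It enters $\bot$ as soon as it finds $g'\neq u$ or $a=0$. Otherwise its result is $(a,\chi(\ell^{-1}(i),i,u))$.
\end{itemize}
A state only has to store the slope and the partly computed entries of a color, so it has $O(q^8)$ values.

\textbf{Outputs.} Site $(i,u)$ has variables $S_1,S_2,R_1,R_2$. A single constraint defines both $S_1$ and $S_2$. If the sending result is $(a,c)$ with $a\in\{r,3\}$, then $S_r=(c,\lambda)$, where $\lambda$ is the value of $\lambda_i$ in $W_u$. Otherwise $S_r=\bot$. A second constraint sets $R_r=c$ if the receiving result is $(a,c)$ with $a\in\{r,3\}$, and $R_r=\bot$ otherwise.

\medskip
Each variable lies in $O(1)$ constraints. Each constraint has $O(1)$ variables and $O(q^9)$ allowed tuples.

A key $K=(\ell,g,g')$ \emph{prescribes} the values of all variables other than the $S_r$ and those in the sets $W_u$. The registers of every site hold the digits of $K$, which determines all states and all $R_r$. The true guards are those of $\C_\ell$ on $W_g$, where $\C_\ell=\emptyset$ for a column.

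We next express $\Pi$ by Boolean variables. Introduce $[v=\xi]$ for each variable $v$ and value $\xi$, and $[C=\tau]$ for each constraint $C$ and allowed tuple $\tau$. A \emph{condition} is a list of literals, of which exactly one should be true. For each $v$, there is a condition listing all $[v=\xi]$. For each $C$, each variable $v$ of $C$ and each $\xi$, there is a condition listing $\neg[v=\xi]$ and all $[C=\tau]$ with $\tau_v=\xi$.

\subsection{The graph}
We build a graph on a set $Y$ of teams from two kinds of disjoint paths.
\begin{itemize}
\item A \emph{node} is a path on $k$ teams, called \emph{ports} and numbered $0,\dots,k-1$. Port $0$ is the \emph{tip}.
\item A \emph{switch} is a path on $k-1$ teams, whose edges are called \emph{locks}. Its first team, the \emph{head}, is joined to some ports with a common number. These are its \emph{options}.
\end{itemize}
A \emph{proper path} is a node, or an option followed by its switch. In the latter case the switch \emph{takes} that port. A port is \emph{private} if it is an option of only one switch.

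\textbf{Wheels.} A Boolean variable $z$ with $m$ occurrences has positive nodes $N_1^+,\dots,N_m^+$, which represent $z$, and negative nodes $N_1^-,\dots,N_m^-$, which represent $\neg z$. For each $\nu$, taken cyclically, one switch has as its options the ports numbered $1$ in $N_\nu^-$ and $N_{\nu+1}^+$. For each $\nu$ and each number from $2$ to $k-1$, one switch has as its options the ports with that number in $N_\nu^+$ and $N_\nu^-$. In the $\nu$th occurrence, ``the tip of $z$'' and ``the tip of $\neg z$'' mean the tips of $N_\nu^+$ and $N_\nu^-$.

\textbf{Conditions.} A condition $(l_0,\dots,l_m)$ has a \emph{main switch}, whose options are the tips of $l_0,\dots,l_m$. For each $\nu\geq1$ it also has a switch with first option the tip of $\neg l_\nu$ and second option the tip of $\neg l_0$.

\textbf{Senders.} Give one extra occurrence to each $[S_r=\kappa]$ and each $[R_r=c]$ with $\kappa,c\neq\bot$. For each $i\in I$ and $r\in\{1,2\}$, add a Boolean variable $\omega_{i,r}$ with one occurrence. On these occurrences, add the following switches for each $(i,r)$.
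\begin{itemize}
\item For each $u$ and $\kappa=(c,\lambda)$, there is a \emph{sender}. One option is the tip of $\neg[S_r=\kappa]$ at $(i,u)$. The others are the tips of $[R_r=c]$ at all sites $(j,u')$ with $\chi(i,j,u')=c$. The edges to the latter tips, and the proper paths through those edges, are \emph{active}. Such a path has \emph{address} $(r,i,j,u,u')$, color $c$ and label $\lambda$. It goes \emph{from} site $(i,u)$ \emph{to} site $(j,u')$.
\item One switch has as its options the tip of $\neg\omega_{i,r}$ and the tips of all $[S_r=\kappa]$ at all sites $(i,u)$.
\item For each $u$ and $c$, one switch has first option the tip of $\neg[R_r=c]$ at $(i,u)$ and second option the tip of $\omega_{i,r}$.
\end{itemize}

All other edges and proper paths are \emph{passive}. We have $|Y|=O(Pq^{69})$. There are $O(|Y|)$ passive edges and paths, because a passive option edge ends at a private port or belongs to a switch with two options.

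The \emph{gadget} of a variable $v$ of $\Pi$ consists of the wheels of all $[v=\xi]$ and the main switch of the condition for $v$. The gadget of a constraint $C$ consists of the wheels of all $[C=\tau]$, the main switches of the conditions for $C$, and the gadgets of its variables. Each team lies in $O(1)$ gadgets.

\subsection{The distances}
Let $b$ be the power of two with $N\leq b<2N$. The teams form three \emph{sides} $X,Y,Z$, where $|X|=|Y|+|Z|=k^2b$. Thus $n=2k^2b=\Theta(N)$, and $b\geq4|Y|$ for large $q$.

The side $X$ contains one \emph{special} team for each row key with even part and for each column key with odd part. A special team $x$ \emph{prefers} the positive nodes of $[v=\xi]$ whenever its key prescribes $v=\xi$. Let $D_x$ be the number of its preferred nodes whose tip is the port of an active edge. Then $D_x=P$ for a row and $D_x=2P$ for a column. Other teams prefer nothing and have $D_x=0$.

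Put $B=k+1$, $A=2k^2B$ and $M=2k^2A$. Define a symmetric \emph{bonus} $\beta$ as follows. It is $A$ on locks, $B$ on the other passive edges, and $B-1$ on active edges. It is $2$ between a special team and port $1$ of a node that it prefers, and $0$ on all other pairs. For $x\neq y$, set
\[
w(x,y)=\begin{cases}M-\beta(x,y)&\text{if $x$ and $y$ are on the same side,}\\ 2M-\beta(x,y)&\text{otherwise.}\end{cases}
\]
The values $M-\beta$ lie in $[M/2,M]$ and so form a metric. Adding $M$ between different sides preserves the triangle inequality. All distances are at most $2M=8k^4(k+1)$. This completes the instance $J$, which can be built in polynomial time.

A trip is \emph{regular} if it visits $k$ teams of $X$, or $k$ teams of $Z$, or a proper path in either direction. A trip of $x$ is a \emph{defect} if
\begin{enumerate}
\item[(D1)] it is not regular, or
\item[(D2)] it is a node that $x$ prefers, or
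\item[(D3)] it is active and its port does not lie in a node that $x$ prefers.
\end{enumerate}

To compare the weight with the number of defects, let $\beta^*$ be $\beta$ with the values on passive edges replaced by $0$. The \emph{adjusted length} of a trip is its length with $\beta^*$ used in place of $\beta$ on the two legs incident to the traveler's home. Each passive edge is such a leg at most four times in a schedule. So the total adjusted length exceeds the weight by an amount between $0$ and $O(|Y|)$.

Let $\rho(y)=(k-1)B/k$ for a port, $\rho(y)=((k-2)A+B/k)/(k-1)$ for a team in a switch, and $\rho(y)=0$ otherwise. Put
\[
\pi_x(y)=\frac{(k+1)M}{k}+\frac{2M}{k}\mathbf 1_{\{x,y\text{ on different sides}\}}-\rho(y)-\beta^*(x,y)\mathbf 1_{\{y\text{ is not a head}\}},
\]
and
\[
\LB=\sum_x\Big(D_x+\sum_{y\neq x}\pi_x(y)\Big).
\]
The \emph{surplus} of a trip $T$ of $x$ is its adjusted length minus $\sum_{y\in T}\pi_x(y)$. It is always $O(1)$.

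\begin{lemma}\label{account}
A regular trip of $x$ has surplus $\mathbf 1_{\{\text{the trip is active}\}}+\sum\beta^*(x,y)$, where $y$ ranges over the hosts that are neither ends nor heads. A schedule with $F$ defects has weight at least $\LB+F-O(|Y|)$.
\end{lemma}
\begin{proof}
For a regular trip, the terms in $M$ cancel. The sum of $\rho$ is $(k-1)B$ on a node and $(k-2)A+B$ on a switch together with a port. This equals the total bonus on the edges of a passive path, and exceeds that of an active path by $1$. Heads are never ends of proper paths. The formula follows.

Now consider a trip that is not regular.

\textbf{Case 1.} The trip is short or visits two sides. The terms in $M$ contribute at least $M/k$, so the surplus is at least $M/k-(k+1)A\geq B$.

\textbf{Case 2.} The trip visits $k$ teams of $Y$ and meets some switch without using all its locks. A switch met in $m\geq1$ teams has at most $m-1$ locks on the trip, while its potentials contribute $m(k-2)A/(k-1)$ to the terms in $A$. So every switch contributes a nonnegative amount to these terms, and the given one contributes at least $A/(k-1)$. The surplus is at least $A/(k-1)-(k+1)B\geq B$.

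\textbf{Case 3.} The trip consists of $k$ ports, or of a whole switch and a port. It has an inner leg without bonus. Its surplus is at least $B$ unless a head $y$ is an end, in which case it is at least $B-\beta^*(x,y)$. This is at least $1$, and it equals $B$ for $x\in X$.

Let $x$ have $F_1,F_2,F_3$ defects of the three types, and $p$ active trips that are not defects. If $x$ is not special, its total surplus is at least $F_1+F_3$, and $F_2=0$. If $x$ is special, its total surplus is at least $BF_1+2F_2+F_3+p$. Each of the $D_x$ preferred tips lies in one of these $p$ trips or in a defect of type (D1) or (D2). So $p\geq D_x-kF_1-F_2$, and the total surplus is at least $D_x+F_1+F_2+F_3$. Summing over $x$ proves the bound.
\end{proof}

\section{The First Property}
Suppose that $\Phi$ is satisfiable, and fix a Line-SAT solution without violations. For a column $\ell$, let $\sigma_\ell$ give $\lambda_i$ the common value chosen by the two rows through $(i,\ell(i))$, and let it set all other variables to zero.

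For a key $K=(\ell,g,g')$ of slope $a$, extend the prescribed values to a solution of $\Pi$ by putting $\sigma_\ell$ on $W_g$ and zeros on the other $W_u$. Let $\omega_{i,r}$ be true exactly when $a\in\{r,3\}$. We obtain a \emph{packing} $\Pk_K$, that is, a partition of $Y$ into proper paths, by the following rules.
\begin{itemize}
\item Every node that represents a false literal is used whole.
\item A switch with a first and a second option takes the first if its literal is true, and the second otherwise.
\item A sender for $\kappa$ at a site $(i,g)$ with $S_r=\kappa$ takes its option at site $(\ell(i),g')$.
\item Every other sender takes its passive option. Each remaining switch takes its unique option that represents a true literal.
\end{itemize}
Each port that represents a true literal is then taken exactly once. In the same way, setting all registers, guards, sets $W_u$ and variables $\omega_{i,r}$ to zero gives the \emph{idle} packing $\Pk_0$, which has no active path.

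Every passive path is \emph{governed} by one literal: it belongs to one of these packings exactly when that literal is true. Each literal governs $O(1)$ paths.

\subsection{The construction of the schedule}
Give port number $\nu$ the \emph{phase} $\nu$. Give the teams of a switch whose options have number $\nu$ the phases $\nu+1,\dots,\nu+k-1$, in order. Every proper path then has phases $\psi,\dots,\psi+k-1$ for some \emph{start phase} $\psi\in\{0,\dots,k-1\}$. Active paths have start phase $0$.

Split $X$ into $k$ \emph{layers}, and each layer into $k$ \emph{classes} of $b$ teams. Also create $kb$ \emph{slots} $(\eta,p)$, where $0\leq\eta<k$ is the \emph{epoch} and $0\leq p<b$. We first consider layer $0$, and attach a packing to each of its teams and to each slot.
\begin{itemize}
\item Class $\alpha$, for $0\leq\alpha<k$, contains the special teams of the row keys of part $2\alpha$ and of the column keys of part $2\alpha+1$. Each receives the packing of its key.
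\item Epoch $\eta$ has one slot for each column key of part $2\eta$ and each row key of part $2\eta+1$. Each receives the packing of its key.
\item The other $b-N/(2k)\geq b/2$ members of each class and epoch receive $\Pk_0$.
\end{itemize}

\begin{lemma}\label{balance}
Each passive path $T$ belongs to the same number $\mu(T)$ of packings in every class and in every epoch. Moreover, there is $U=O(Pq^{22})$ such that each packing has at most $U$ paths that are active or satisfy $\mu(T)<2|Y|$.
\end{lemma}
\begin{proof}
Fix a line. The value of any variable of $\Pi$, and the tuple of any constraint, depends on the copy $(g,g')$ either through $g'$ alone or through $(g,f_z(g'))$ for a single $z$. For a uniformly random copy, the part is uniform given $g'$. It is also uniform given $(g,f_z(g'))$, because the uniform digit $g'_1$ makes $f_z(g')$ independent of $g'_{60}$. So for each line, $T$ appears equally often in all parts. Every class and epoch contains each line with exactly one part, which proves the first claim. It also shows that $\mu(T)$ is at least $1/(2k)$ times the number of keys whose packing contains $T$.

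Paths of $\Pk_0$ have $\mu\geq b/2\geq2|Y|$. Now fix $K=(\ell,g,g')$. Call $u\in G$ \emph{near} if its first $47$ coordinates agree with those of $g$ or with those of $g'$. There are at most $2q^{13}$ near vectors. Their sites, their sets $W_u$ and their guards govern $O(Pq^{22})$ paths. The variables $\omega_{i,r}$ govern $O(P)$ paths, and at most $2P$ paths of $\Pk_K$ are active.

Consider any other variable or constraint, and a uniformly random key. If it involves only registers or a hash program, it has the same value as under $K$ with probability at least $q^{-2}$. Otherwise it belongs to some $u$ that is not near, for which the sending and receiving programs reach $\bot$ within $47$ steps. To reproduce its value, it suffices to match the first $47$ digits of $g$, or those of $g'$, and at most one further input. This has probability at least $q^{-48}$. So the paths of $\Pk_K$ that it governs have $\mu\geq Nq^{-48}/(2k)=\Omega(Pq^{70})$, which exceeds $2|Y|$.
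\end{proof}

A \emph{cell} is a pair consisting of a team of $X$ and a slot. If the team is in class $\alpha$ and the slot is in epoch $\eta$, the cell has start phase $\psi=(\alpha-\eta)\bmod k$ and \emph{admits} the phases $\psi,\dots,\psi+k-1$. Within one layer, the cells admitting phase $\theta$ form a regular bipartite graph between teams and slots. Its degree $b_\theta$ is at least $b$ for $0\leq\theta\leq2k-2$, and $\sum_\theta b_\theta=k^2b$. Assign phases to $Z$ so that $Y\cup Z$ has exactly $b_\theta$ teams of phase $\theta$.

\begin{lemma}\label{cells}
We can put into each cell one team of $Y\cup Z$ for each admitted phase, so that in every layer the cells containing any given team form a perfect matching. All but $O(P^2q^{91})$ cells contain either $k$ teams of $Z$ or a path from the packing of the cell's team of $X$. Here teams outside layer $0$ have the packing $\Pk_0$.
\end{lemma}
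\begin{proof}
We treat layer $0$. The other layers are handled in the same way, with $\Pk_0$ attached to every team and every slot.

\textbf{Active paths.} An active path in use, with address $(r,i,j,g,g')$, belongs to exactly two packings. They are those of the row of slope $r$ and of the column through $(i,j)$, in copy $(g,g')$. One is attached to a team in some class $\alpha$, and the other to a slot in epoch $\alpha$. Put the path into their cell, which has start phase $0$. A row and a column share only one point, so no cell is used twice.

\textbf{Passive paths.} Fix a class $\alpha$ and an epoch $\eta$. Process the passive paths of start phase $(\alpha-\eta)\bmod k$ in nondecreasing order of $\mu$. For a path $T$, match its $\mu(T)$ teams with its $\mu(T)$ slots, and put $T$ into the matched cells. Suppose $\mu(T)\geq2U$. Each of these teams and slots has at most $U$ occupied cells in the class and epoch if $\mu(T)<2|Y|$, and at most $|Y|$ in any case. This is at most $\mu(T)/2$, so we can choose a matching of empty cells. If $\mu(T)<2U$, choose any matching. The latter paths account for $O(|Y|U)=O(P^2q^{91})$ placements.

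\textbf{Repair.} Now each $y\in Y$ occupies a perfect matching of cells that admit its phase. Suppose that $y$ shares a cell $(x,s)$ with another team of the same phase. Choose a cell $(x',s')$ containing $y$ such that $x'$ is in the class of $x$ and both $(x,s')$ and $(x',s)$ are empty. There are $b$ candidates, and at most $2|Y|$ are excluded. Move $y$ from $(x,s),(x',s')$ to $(x,s'),(x',s)$. These cells admit its phase because $x$ and $x'$ are in the same class. Each step removes a collision, creates none, and changes four cells. So $O(P^2q^{91})$ steps suffice.

\textbf{Filling.} For each $\theta$, the cells that admit $\theta$ and still lack a team of that phase form a regular bipartite graph. Its degree is the number of teams of $Z$ with phase $\theta$. Split it into perfect matchings, one for each such team.
\end{proof}

A \emph{block} is a schedule on $2km$ days, where $m\geq3$, with two properties when the days are read cyclically. Every team alternates between $k$ home games and $k$ away games. Any two teams that meet in the block meet twice in it, $3k$ days apart. Our schedule consists of $O(\log n)$ blocks and a final segment.

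\textbf{Games between $X$ and $Y\cup Z$.} There is one block of $2kb$ days for each epoch $\eta$. Let $x$ be in layer $\nu$, and let its cell with slot $(\eta,p)$ contain the team $y$ of phase $\theta$. Then $x$ visits $y$ on day $2kp+\nu+\theta$, and $y$ visits $x$ exactly $3k$ days later, both modulo $2kb$.

For fixed $x$ and $p$, the phases $\theta$ take $k$ consecutive values. For fixed $y$ and $p$, the layers $\nu$ do so too. Hence this is a block. By Lemma~\ref{cells}, these $k$ blocks contain every game between $X$ and $Y\cup Z$ once. In the cyclic reading, a trip of $x$ visits the contents of a cell, and a trip of $y$ visits the layers in order.

\textbf{The other games.} Partition $X$ and $Z$ arbitrarily into paths on $k$ teams, and partition $Y$ by $\Pk_0$. Start with the two groups $X$ and $Y\cup Z$, each consisting of $kb$ paths. While the groups have more than $2k$ paths, split each into two halves of $m$ paths, and play the following block in all groups at once. Team $\nu$ of path $p$ in the first half visits team $\nu'$ of path $p'$ in the second half on day $2k(p+p')+\nu+\nu'$. The return game is $3k$ days later, modulo $2km$. In the cyclic reading, every trip follows one of the paths. The halves become the new groups.

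Finally, each group has $2k^2$ teams and plays any feasible TTP-2 schedule, which exists by~\cite{TW12}.

\textbf{Joining the blocks.} In each block, reorder the first $2k$ days as
\[
0,\ k,\ 1,\ k+1,\ \dots,\ k-1,\ 2k-1,
\]
and reorder the last $2k$ days in the same way. Then concatenate the blocks and the final segment.

\begin{lemma}
The resulting schedule is feasible for TTP-$k$.
\end{lemma}
\begin{proof}
Every team plays daily, and every game is played once. Reordering moves a day by at most $k-1$ places. So the two games of a pair in a block remain at least $3k-2(k-1)\geq2$ days apart.

On two days that were originally $k$ apart, every team has one home game and one away game. Hence the reordered days come in pairs across which every run ends. A run that extends into the middle of a block is part of an original run, and every other run in the block has length at most $2$. Each block begins and ends with a run of length $1$. So a run across two blocks has length at most $2$, and a run into the final segment has length at most $3\leq k$.
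\end{proof}

\subsection{The quality of the schedule}
Cutting and reordering the blocks affects $O(1)$ trips per team and block. Together with the final segment and the exceptional cells of Lemma~\ref{cells}, this gives $O(n\log n+P^2q^{91})=O(P^2q^{91})$ trips, each with surplus $O(1)$.

Every other trip is regular, and the sum of $\beta^*$ in Lemma~\ref{account} vanishes for it. Indeed, a special team uses none of its preferred nodes whole, so their ports are ends. A special team is in layer $0$, so it is an end whenever a port visits it. The port of an active edge is a tip, which is an end of every proper path containing it. The other endpoint is a head, which the sum excludes.

So these trips have surplus $1$ if they are active and $0$ otherwise. Team $x$ has at most $D_x$ such active trips. The weight is at most the total adjusted length, and therefore
\[
\OPT(J)\leq\LB+O(P^2q^{91}).
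\]

\section{The Second Property}
Suppose that every assignment falsifies at least $\gamma|\Phi|$ clauses. Fix a feasible schedule with $F$ defects. By Lemma~\ref{account}, it suffices to prove
\begin{equation}\label{goal}
F+|Y|=\Omega(NP/q^{17})=\Omega(P^2q^{101}).
\end{equation}

\subsection{The assignments of the special teams}
Let $x$ be a special team with key $(\ell,g,g')$ of slope $a$ and with $F_x$ defects. Call a gadget or a sender \emph{intact} if none of its teams lies in a defect of $x$. All but $O(F_x)$ of them are intact.

In a wheel of an intact gadget, $x$ either visits a node whole or visits all its ports with switches. Each switch of the wheel takes exactly one of its two private options. So either all positive nodes are taken and all negative nodes are whole, or the reverse. This defines a truth value. The options of a main switch are private, so its condition has exactly one true literal. Consequently, each variable of $\Pi$ with an intact gadget has a value, and each constraint with an intact gadget is satisfied. By (D2), these values agree with the prescribed ones.

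Let $\sigma_x$ be the resulting assignment of $W_g$, with undefined values set to zero. Call an active trip of $x$ \emph{honest} if it has address $(r,i,\ell(i),g,g')$ for some $i$ and $r$ with $a\in\{r,3\}$, and has label $\sigma_x(\lambda_i)$. Active trips of teams that are not special are not honest.

\begin{lemma}\label{honest}
The assignment $\sigma_x$ falsifies $O(F_x)$ clauses of $\C_\ell$, and $x$ makes honest trips at all but $O(F_x)$ of its $D_x$ addresses. In the whole schedule, $O(F)$ active trips are not honest.
\end{lemma}
\begin{proof}
The guards of $\C_\ell$ are prescribed to be true, which gives the first claim.

Let $a\in\{r,3\}$. Suppose that the senders at $(i,g)$, and the gadget of the constraint defining $S_1,S_2$ there, are intact. The sending result is prescribed, so $S_r=(c,\sigma_x(\lambda_i))$ with $c=\chi(i,\ell(i),g')$. The passive option of the corresponding sender lies in a whole node. So this sender takes an active option, which is preferred because the trip is not of type (D3). That option is therefore at a site $(j,g')$ with $c=\chi(\ell^{-1}(j),j,g')$. The edge exists only if $c=\chi(i,j,g')$. By Lemma~\ref{color}(a), $j=\ell(i)$, and the trip is honest.

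Finally, every team $x$ has at most $D_x$ active trips that are not defects. The last claim follows by summing over the teams.
\end{proof}

\subsection{The propagation in time}
A team $y\in Y$ has a \emph{fault} on a day if it hosts a defect on that day, or if the day lies in a short run of $y$. If $y$ has $f$ short trips, it has at most $(n-1)/k+f+1$ stands, and hence at most $k(f+1)$ short stands. Short trips are defects. So there are $O(F+|Y|)$ faults in total. In this subsection, all days mentioned are assumed to lie within the season.

\begin{lemma}\label{adjacent}
Suppose that $y,y'\in Y$ have no fault within $4k$ days of day $t$. If $y$ hosts on day $t$ a trip that does not use the edge $yy'$, then $y'$ hosts such a trip within $2k$ days of $t$.
\end{lemma}
\begin{proof}
Near day $t$, both teams alternate between $k$ home days and $k$ away days. Let the stand of $y$ containing $t$ start on day $t_0$. Some stand of $y'$ starts on a day $t_1\in[t_0-k,t_0+k-1]$, and it lies within $2k$ days of $t$.

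Suppose that all $k$ visitors of that stand use $yy'$. They occupy $k$ distinct home days of $y$ in $[t_1-1,t_1+k]$. An interval of $k+2$ days that meets two stands of $y$ contains only two home days. Since $k\geq3$, these visitors fill a single stand of $y$. It starts within one day of $t_1$, hence less than $2k$ days from $t_0$. So it is the stand containing $t$, and the visitor on day $t$ uses $yy'$. This is a contradiction.
\end{proof}

A port is \emph{taken} on a day if it hosts a proper path through a switch, and \emph{free} if it hosts its whole node. In the absence of nearby faults, we have the following rules, each with a time difference of $O(1)$ days.
\begin{enumerate}
\item[(R1)] If one port of a node is free, so are the others. If one is taken, so are the others.
\item[(R2)] If an option of a switch is free, the switch takes another option.
\item[(R3)] If a switch takes an option, each of its other private options is free.
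\end{enumerate}
The first half of (R1) is immediate. The second half follows by applying Lemma~\ref{adjacent} along the node. Rules (R2) and (R3) are Lemma~\ref{adjacent} applied, in the two directions, to the edge between an option and the head.

A Boolean variable is \emph{seen} on a day if a port of one of its positive nodes is taken, or a port of one of its negative nodes is free. Apply the rules around its wheel, which has constant size. Then within $O(1)$ days, every positive port is taken at some time and every negative port is free at some time. A value $\xi$ of $v$ is seen if $[v=\xi]$ is seen. Several values of one variable may be seen at about the same time.

\begin{lemma}\label{propagate}
There is a constant $\delta$ for which the following hold, provided that the gadgets and senders involved have no fault within $2\delta$ days of $t$. Each conclusion takes place within $\delta$ days of $t$.
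\begin{enumerate}
\item[(a)] If $v=\xi$ is seen on day $t$ and $C$ is a constraint on $v$, then $C$ has an allowed tuple $\tau$ with $\tau_v=\xi$ all of whose entries are seen.
\item[(b)] If $v=\xi$ is seen on day $t$, then the main switch for $v$ takes the tip of $[v=\xi]$.
\item[(c)] If $S_r=\kappa\neq\bot$ is seen on day $t$, then the corresponding sender hosts an active trip.
\item[(d)] If the head of the sender for $S_r=(c,\lambda)$ hosts an active trip on day $t$, then $S_r=(c,\lambda)$ is seen at the site the trip goes from, and $R_r=c$ is seen at the site it goes to.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), the tip of $\neg[v=\xi]$ in the condition for $(C,v,\xi)$ is free. By (R2), some $[C=\tau]$ with $\tau_v=\xi$ is seen. For each variable $v'$ of $C$, the tip of $[C=\tau]$ in the condition for $(C,v',\tau_{v'})$ is then taken. It is private, so it is taken by the main switch. By (R3), the tip of $\neg[v'=\tau_{v'}]$ is free, so $v'=\tau_{v'}$ is seen.

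Part (b) holds because the tip in question is taken and private. Part (c) is (R2) for the passive option of the sender. In (d), the first statement is (R3) for that option, and the second holds by definition.
\end{proof}

Let $L=\Theta(\log q)$, with a sufficiently large constant factor. Consider a day $t$ more than $2L$ days from both ends of the season. A site is \emph{dirty} for $t$ if there is a fault within $2L$ days of $t$ in one of its senders, or in the gadget of a constraint on its registers, states or outputs. Each fault makes $O(1)$ sites dirty for $O(L)$ days.

\begin{lemma}\label{lists}
For each such day $t$, there are a set of \emph{good} sites, none of them dirty, and a list of $O(L)$ values for each digit, with the following property. Every register value seen at a good site within $L/2$ days of $t$ is in the list for that digit. Summed over $t$, the number of sites that are not good is $O(L^2(F+|Y|))$.
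\end{lemma}
\begin{proof}
Let $D=\lceil\log_2Q\rceil$. Write a number $p\in[0,Q)$ with $D$ bits. Doubling and adding one bit at a time gives a walk along neighbors from site $\nu$ to site $2^D\nu+p$. This defines exactly one walk for each ordered pair of sites. Since $Q$ is odd, for fixed $p$ the position after any given number of steps is a bijective function of $\nu$. So each site lies on at most $(D+1)Q$ walks.

Suppose that $f$ sites are dirty. By averaging, there is a site $o$ such that at most $(D+1)f$ of the walks ending at $o$ meet a dirty site. Call a site good if its walk to $o$ meets none. Summing over $t$ gives the stated count.

If $o$ is dirty, no site is good, and we take empty lists. Otherwise, list the values seen in each register of $o$ within $L$ days of $t$. A head hosts at most one team a day, so each list has $O(L)$ entries by Lemma~\ref{propagate}(b). Apply Lemma~\ref{propagate}(a) to the equality constraints along a walk. A value seen at a good site is then seen at $o$ within $D\delta\leq L/2$ further days.
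\end{proof}

Let $\Lambda_t$ be the set of triples $(\ell,g,g')$, with $\ell$ a line and $g,g'\in G$, all of whose digits are in the lists for $t$. There are $O(1)$ digits, so $|\Lambda_t|=(\log q)^{O(1)}$.

Suppose that an output other than $\bot$ is seen at a good site $(i,u)$ within $4\delta$ days of $t$. Apply Lemma~\ref{propagate}(a) to its constraint, and then backward through the programs. The receiving program reads each register at most once, and so do the sending and hash programs together. We therefore obtain one seen value for each register read, and these values produce the output. By Lemma~\ref{lists}, we get the following.
\begin{enumerate}
\item[(S)] If $S_1=(c,\lambda)$ is seen, there is $(\ell,u,g')\in\Lambda_t$, of slope $1$ or $3$, with $c=\chi(i,\ell(i),g')$. If the slope is $3$, then $S_2=(c,\lambda)$ is also seen, within $\delta$ further days.
\item[(R)] If $R_r=c$ is seen, there is a line $\ell$ with $c=\chi(\ell^{-1}(i),i,u)$ such that the digits of $\ell$ are listed and the digits of $u$ are listed as values of $g'$.
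\end{enumerate}

\subsection{The agreement of the labels}
An active trip with address $(1,i,j,g,g')$ is \emph{answered} if the schedule contains an active trip with address $(2,i,j,g,g')$ and the same label.

\begin{lemma}\label{answer}
Among the honest trips of the special teams of slope $1$, all but $O(q^{17}(F+|Y|))+o(NP)$ are answered.
\end{lemma}
\begin{proof}
The day of an active trip is the day on which it visits the head. Discard the trips whose day is within $2L$ of an end of the season. There are $O(L|Y|)=o(NP)$ of them.

Also discard a trip on day $t$ from a site $(i,g)$ in two situations: if $(i,g)$ is not good for $t$, or if some active trip from $(i,g)$ within $L$ days of $t$ goes to a site that is not good for $t$. A site has $O(q^8)$ heads and tips incident to active edges, and each hosts at most one trip a day. By Lemma~\ref{lists}, we discard $O(L^3q^{16}(F+|Y|))=O(q^{17}(F+|Y|))$ trips.

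Consider a remaining trip on day $t$, with address $(1,i,j,g,g')$, color $c$ and label $\lambda$. By Lemma~\ref{propagate}(d) and (S), there is $K=(\ell,g,u)\in\Lambda_t$ with $c=\chi(i,\ell(i),u)$. Call $(K,i)$ \emph{ambiguous} if $c=\chi(i',\ell'(i'),u')$ for some $i'$ and some $(\ell',g,u')\in\Lambda_t$ with $(\ell',u')\neq(\ell,u)$. By Lemma~\ref{color}(b), there are at most $|\Lambda_t|^2dP/q$ ambiguous pairs. Each determines the site and the color, so it accounts for at most four trips on day $t$, one per label. There are $O(N)$ days, so we may discard these trips at a total loss of $NP(\log q)^{O(1)}/q=o(NP)$.

Now suppose that $(K,i)$ is not ambiguous. We claim that every active trip of color $c$ from $(i,g)$ within $3\delta$ days of $t$ goes to the site $(\ell(i),u)$. Let it go to $(j',u')$, which is good for $t$. By Lemma~\ref{propagate}(d) and (R), there is $(\ell',g,u')\in\Lambda_t$ with $c=\chi(\ell'^{-1}(j'),j',u')$. Since $(K,i)$ is not ambiguous, $\ell'=\ell$ and $u'=u$. The edge exists only if $c=\chi(i,j',u)$. Lemma~\ref{color}(a) now gives $j'=\ell(i)$, which proves the claim. In particular, $j=\ell(i)$ and $g'=u$.

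\textbf{Case 1.} The line $\ell$ has slope $1$. Then it is the row of slope $1$ through $(i,j)$. The trip is honest, so it is made by the special team with key $K$. That team visits one host on day $t$. So there are at most $|\Lambda_t|$ such trips on day $t$, and $o(NP)$ in total.

\textbf{Case 2.} The line $\ell$ has slope $3$. By (S), $S_2=(c,\lambda)$ is seen at $(i,g)$ within $2\delta$ days of $t$. By Lemma~\ref{propagate}(c), its sender hosts an active trip within $3\delta$ days of $t$. That trip has label $\lambda$ and, by the claim, address $(2,i,j,g,g')$. So the original trip is answered.
\end{proof}

We can now prove (\ref{goal}). In each of the $|H|^2/2$ copies with even part, every row has a special team and no column has one. The assignments $\sigma_x$ of these teams form a Line-SAT solution. By Lemma~\ref{linesat}, these solutions have $\Omega(P^2|H|^2)=\Omega(NP)$ violations in total.

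By Lemma~\ref{honest}, only $O(F)$ of the violations are clauses. Now consider a point $(i,j)$ in one of these copies. An honest trip with address $(r,i,j,g,g')$ can only be made by the team of the row of slope $r$ through $(i,j)$. So the point is not a violation if its address with $r=1$ has an honest trip that is answered by an honest trip. Different points and copies have different addresses. Hence Lemmas~\ref{honest} and~\ref{answer} bound the number of all other points, and we obtain
\[
\Omega(NP)\leq O\big(q^{17}(F+|Y|)\big)+o(NP).
\]
This gives (\ref{goal}), and completes the proofs of Lemma~\ref{red} and Theorem~\ref{main}.

\section{Conclusion}
Under ETH, and for every fixed $k\geq3$, the exact complexity of TTP-$k$ is $2^{n^{2\pm o(1)}}$, and the ratio $1+n^{-\varepsilon}$ cannot be reached in $2^{O(n^{2-\varepsilon})}$ time. This separates the tournament from the routing problems of its teams, which take $2^{O(n)}$ time. Our proof does not cover $k=2$, trip bounds that grow with $n$, or Euclidean distances, and it does not exclude a running time such as $2^{O(n^2/\log n)}$. We also leave open whether a fixed ratio $1+\varepsilon$ can always be reached in $2^{n^{1+o(1)}}$ time.

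\begin{thebibliography}{99}
\small
\bibitem{AMS} N. Alon, A. Moitra, and B. Sudakov. Nearly complete graphs decomposable into large induced matchings and their applications. In \emph{STOC}, 2012.
\bibitem{Beh} F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. \emph{Proc. Natl. Acad. Sci. USA}, 32, 1946.
\bibitem{BS} E. Ben-Sasson and M. Sudan. Short PCPs with polylog query complexity. \emph{SIAM J. Comput.}, 38, 2008.
\bibitem{BCC} S. Bendayan, J. Cheriyan, and K. K. H. Cheung. Unconstrained traveling tournament problem is APX-complete. \emph{Oper. Res. Lett.}, 51, 2023.
\bibitem{Ben} V. E. Bene\v{s}. Optimal rearrangeable multistage connecting networks. \emph{Bell Syst. Tech. J.}, 43, 1964.
\bibitem{Bha} R. Bhattacharyya. Complexity of the unconstrained traveling tournament problem. \emph{Oper. Res. Lett.}, 44, 2016.
\bibitem{Cha} D. Chatterjee. Complexity of traveling tournament problem with trip length more than three. arXiv:2110.02300.
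\bibitem{Din} I. Dinur. The PCP theorem by gap amplification. \emph{J. ACM}, 54, 2007.
\bibitem{ENT} K. Easton, G. Nemhauser, and M. Trick. The traveling tournament problem: description and benchmarks. In \emph{CP}, 2001.
\bibitem{GJ} M. R. Garey and D. S. Johnson. \emph{Computers and Intractability}. Freeman, 1979.
\bibitem{HK} R. Hoshino and K. Kawarabayashi. An approximation algorithm for the bipartite traveling tournament problem. \emph{Math. Oper. Res.}, 38, 2013.
\bibitem{IPZ} R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? \emph{J. Comput. Syst. Sci.}, 63, 2001.
\bibitem{KH} D. G. Kirkpatrick and P. Hell. On the complexity of general graph factor problems. \emph{SIAM J. Comput.}, 12, 1983.
\bibitem{KS} {\L}. Kowalik and A. Soca{\l}a. Tight lower bounds for list edge coloring. arXiv:1804.02537.
\bibitem{MT} J. Monnot and S. Toulouse. The path partition problem and related problems in bipartite graphs. \emph{Oper. Res. Lett.}, 35, 2007.
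\bibitem{PY} C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.}, 43, 1991.
\bibitem{RS} I. Z. Ruzsa and E. Szemer\'edi. Triple systems with no six points carrying three triangles. \emph{Colloq. Math. Soc. J\'anos Bolyai}, 18, 1978.
\bibitem{TW11} C. Thielen and S. Westphal. Complexity of the traveling tournament problem. \emph{Theor. Comput. Sci.}, 412, 2011.
\bibitem{TW12} C. Thielen and S. Westphal. Approximation algorithms for TTP(2). \emph{Math. Methods Oper. Res.}, 76, 2012.
\bibitem{survey} D. Van Bulck, F. Yang, D. Goossens, and M. Trick. The traveling tournament problem: an overview. arXiv:2609.03612.
\bibitem{Wak} A. Waksman. A permutation network. \emph{J. ACM}, 15, 1968.
\bibitem{ZX} J. Zhao and M. Xiao. The APX-hardness of the traveling tournament problem. arXiv:2308.14124.
\bibitem{ZX5} J. Zhao and M. Xiao. A 5-approximation algorithm for the traveling tournament problem. arXiv:2309.01902.
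\bibitem{ZX2} J. Zhao and M. Xiao. Practical algorithms with guaranteed approximation ratio for TTP with maximum tour length two. arXiv:2212.12240.
\bibitem{ZXX} J. Zhao, M. Xiao, and C. Xu. The traveling tournament problem: improved algorithms based on cycle packing. arXiv:2404.10955.
\end{thebibliography}
\end{document}
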